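# Nearly Tight Query Bounds for Revising and Learning Horn Formulas with Small CNF Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A revision algorithm is given an initial formula and must identify a target that differs from it by a few edits. We determine, up to polylogarithmic factors, how many membership and equivalence queries this takes for Horn formulas when the hypotheses are CNF formulas of polynomial size. If $d$ edits are spread over $k$ clauses, and $k$ is at least polylogarithmic in the formula size, then the worst-case answer is $kd$. The lower bound uses no complexity assumption, and it holds for additions alone and for deletions alone. It also applies to learning without an initial formula. With such hypotheses, learning $m$ Horn clauses over $n$ variables takes $m^2n/\mathrm{polylog}\,m$ queries whenever $\mathrm{polylog}\,m\le n\le m$. In this range, the algorithm of Angluin, Frazier and Pitt is therefore optimal up to polylogarithmic factors. If the initial and target formulas are acyclic with respect to a known order of the variables, then the factor $k$ can be reduced to $k^\delta$ for any fixed $\delta>0$, whatever the depth. Our upper bounds concern queries and hypothesis size, not running time.

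**Keywords:** theory revision, Horn formulas, query learning, lower bounds, expander codes

## 1. Introduction

Horn formulas are a standard example of a class that is efficiently learnable with queries. Angluin, Frazier and Pitt (1992) showed how to identify a formula with $m$ clauses over $n$ variables using $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. Such a formula can be written down in $O(mn)$ bits, so their bound amounts to $m$ queries per bit.

Theory revision tries to save queries by starting from a formula that is nearly right, such as a rule base supplied by an expert. The cost should then be governed by the number $d$ of edits separating that formula from the target. Goldsmith et al. (2004) revised Horn formulas with $O(dm^3+m^4)$ queries when all edits are deletions. Goldsmith and Sloan (2005) admitted additions for two subclasses, obtaining in particular the bound $O(dm^3\log n)$ for acyclic formulas of depth 1. They left general Horn formulas open, and asked how the complexity of acyclic formulas depends on their depth.

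In all of these bounds, the amount of unknown information is multiplied by a power of the number of clauses. It has not been clear whether any such multiplier is needed. The closest lower bounds we know are those of Arias et al. (2006). They restrict the hypothesis size tightly, and their order does not exceed $mn$.

We show that one multiplier is needed, and that it is the number of *faulty* clauses. In the worst case, the difficulty of deciding which clause is responsible for a counterexample recurs for nearly every bit of the correction.

### 1.1 Queries and Hypotheses

We work in the model of Angluin (1988). A *membership query* asks for the value of the target on one instance. An *equivalence query* proposes a hypothesis, and receives either confirmation or an instance on which the hypothesis is wrong. A run ends when a hypothesis is confirmed.

The choice of hypotheses matters. Let $N=m+n+d$. If arbitrary functions may be proposed, the halving algorithm (Littlestone, 1988) revises any Horn formula with $O(d\log N)$ queries, but its hypotheses are votes among enormous numbers of rule bases. At the other extreme, one can force many queries by allowing only hypotheses that closely resemble the initial formula (see Section 4.3).

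We require a hypothesis to be a set of clauses of polynomial size over the original variables. All the Horn algorithms cited above meet this requirement. Our lower bounds allow the clauses to be non-Horn and the learner to have unlimited time. Our upper bounds use only Horn clauses.

### 1.2 Classes of Horn Formulas and Results

#### 1.2.1 General Horn Formulas

Suppose that hypotheses have at most $S$ clauses, and that the target is reached by $d$ edits touching $k$ clauses. Our main result, Theorem 6, is that

$$kd/\log^c S$$

queries can be necessary whenever $\log^cS\le k\le d\le S$. Here $c$ is an absolute constant, which we have not tried to make small. Theorem 10 gives an upper bound of $O(kd\log N)$ queries for every initial formula, using hypotheses with at most $m+6kn$ clauses. Taking $k=d$ shows that, for polynomial-size hypotheses, the best possible exponent of the revision distance is exactly 2.

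For learning without an initial formula, Theorem 7 gives the lower bound

$$m^2n/\log^cS\qquad\text{whenever}\quad \log^cS\le n\le m\le S .$$

The hypotheses of Angluin, Frazier and Pitt have $O(mn)$ clauses, so their query bound is nearly optimal in this range. Both lower bounds hold for randomized learners and for learning from entailment.

#### 1.2.2 Acyclic Horn Formulas

The formulas in our lower bound contain cycles. Suppose instead that the variables have a known order, in which bodies precede heads in both the initial formula and the target. This holds automatically for deletions-only revision of an acyclic formula. It also covers depth-1 revision in which the initial head variables remain the only heads and stay out of the bodies.

Theorem 13 shows that $O(k^\delta d\log N)$ queries then suffice for every fixed $\delta>0$, with Horn hypotheses of polynomial size. The depth appears in neither the query bound nor the size bound. For query complexity with a known order, this answers the question of Goldsmith and Sloan. Unlike their algorithms, ours does not run in polynomial time.

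### 1.3 Overview

Section 2 fixes notation and presents a halving procedure. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 lists some remaining questions.

## 2. Preliminaries

Except in Section 3, we identify an instance with its set of true variables. We write $x+v$ and $x-v$ for adding and removing a variable. A *Horn clause* is written $b\to h$, where the *body* $b$ is a set of variables and the *head* $h$ is a variable outside $b$ or the constant $\mathbf F$. The instance $x$ falsifies this clause if $b\subseteq x$ and $h\notin x$. The clause is *definite* if $h\ne\mathbf F$.

A *Horn formula* is a list of Horn clauses, possibly with repetitions, read as their conjunction. Its *models* are the instances that satisfy it. We use the standard fact that a Boolean function has a Horn formula exactly when its models are closed under intersection. Logarithms are to base 2.

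### 2.1 Revision

An *edit* inserts a literal into a clause, deletes a literal, deletes a clause, or appends an empty clause. Our lower bounds use only the first two operations, and apply them only to bodies, so they hold in the model of Goldsmith and Sloan (2005).

Let $\varphi$ be a Horn formula with $m$ clauses over $n$ variables. For $1\le k\le d$, let $\mathrm{Rev}(\varphi,k,d)$ be the set of Horn formulas obtainable from $\varphi$ by at most $d$ edits that together touch at most $k$ clauses. The learner is given $\varphi$, $k$ and $d$. There are $O(N^2)$ choices for each edit, so

$$\log|\mathrm{Rev}(\varphi,k,d)|=O(d\log N). \tag{1}$$

### 2.2 Halving with Membership Queries

Our upper bounds combine halving with membership queries in the manner of Hegedüs (1995) and Hellerstein et al. (1996). Let $V$ be a finite nonempty set of Horn formulas, and let $0<\varepsilon\le1/4$. Call $V$ *$\varepsilon$-settled* if on every instance at least a $1-\varepsilon$ fraction of its members agree. The values on which they agree define the *majority function* $f$ of $V$. We repeatedly use the following observation.

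> (∗) If $V$ is $\varepsilon$-settled and more than an $\varepsilon$ fraction of its members give $x$ the value $a$, then $f(x)=a$.

**Algorithm 1** HALVE$(V,\varepsilon)$. Repeat until a hypothesis is confirmed:

1. If $V$ is not $\varepsilon$-settled, ask a membership query on an instance that witnesses this.
2. Otherwise, ask an equivalence query with a Horn formula for $f$ having the fewest clauses.
3. Remove from $V$ all formulas inconsistent with the answer.

**Lemma 1** *The majority function of an $\varepsilon$-settled set is Horn. If $V$ contains the target, then* HALVE$(V,\varepsilon)$ *asks at most $1+\varepsilon^{-1}\ln|V|$ queries.*

**Proof** If $f(x)=f(y)=1$, then at least a $1-2\varepsilon>\varepsilon$ fraction of $V$ accepts both $x$ and $y$, and hence accepts $x\cap y$. By (∗), $f(x\cap y)=1$. Every query but the last multiplies $|V|$ by at most $1-\varepsilon$, and the target is never removed. ■

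Taking $\varepsilon=1/4$ shows that $O(d\log N)$ queries suffice with Horn hypotheses of unrestricted size. Thus our lower bounds must use the size restriction.

## 3. Lower Bounds for General Horn Formulas

We construct a random target with exponentially many predictable negative instances. The learner knows that each of them falsifies some unknown clause, but not which one. A small CNF that rejects all of them must reject two with the same clause. It then rejects their intersection, which is almost always positive. Thus the teacher can refute every small hypothesis while revealing very little.

This is related to the approximate fingerprints of Angluin (1990), but two further things are needed. Membership queries must be equally uninformative, which we arrange with an error-correcting code. The answers must also remain uninformative after the learner has discovered a substantial part of the target. For this we use many independent copies of the code and a weighted count of histories.

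### 3.1 Construction

In this section an assignment is described by its set of **false** variables. The models of a Horn formula are then closed under union.

The first lemma combines stopping sets of expander codes (Sipser and Spielman, 1996; Di et al., 2002), the distance amplification of Alon et al. (1992), and the Horn encoding of arc consistency (Kasif, 1990).

**Lemma 2** *For every sufficiently large integer $\lambda$ there are a set $\Omega$ of variables with $\lambda\le|\Omega|\le\lambda^{O(1)}$, an integer $M\ge1$, a family $W$ of at least $2^\lambda$ subsets of $\Omega$ of size $M$, and a definite Horn formula $\beta$ over $\Omega$ with $\lambda^{O(1)}$ clauses, such that:*

*(a) the empty set and all members of $W$ are models of $\beta$;*

*(b) every other model of $\beta$ has at least $(2-1/\lambda)M$ elements.*

**Proof** We first choose $\lambda$ subsets of $[2\lambda]$, called *checks*. Each coordinate joins six checks, chosen independently and uniformly with repetition.

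If no check meets a set $U$ of $u$ coordinates in exactly one point, then $U$ meets at most $3u$ checks. For $1\le u\le\lambda/200$, the probability that such a set exists is at most

$$\binom{2\lambda}{u}\binom{\lambda}{3u}\Big(\frac{3u}{\lambda}\Big)^{6u}\le\Big(54e^4\frac{u^2}{\lambda^2}\Big)^u\le10^{-u}.$$

The size of a check is binomial with mean at most 12, so it exceeds $\log\lambda$ with probability $o(1/\lambda)$. We may therefore fix checks of size at most $\log\lambda$ such that every nonempty $U$ with $|U|\le\lambda/200$ meets some check in exactly one point. In particular, every coordinate lies in a check. Let $C\subseteq\{0,1\}^{2\lambda}$ consist of the vectors having even parity on every check. Then $|C|\ge2^\lambda$.

Next choose $\lambda^3$ further sets, each consisting of $\lceil400\ln(8\lambda)\rceil$ independent random coordinates. Each misses a given set $U$ with $|U|>\lambda/200$ with probability at most $1/(8\lambda)$. By the Chernoff bound, the probability that more than $\lambda^2/2$ of them miss $U$ is $e^{-\Omega(\lambda^2)}$. There are at most $2^{2\lambda}$ sets $U$, so we may fix a choice for which this never happens.

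The checks and the further sets form a list of $M=\lambda^3+\lambda$ *blocks*. Every $U$ with $|U|>\lambda/200$ meets all but at most $\lambda^2/2+\lambda\le M/\lambda$ blocks.

Let $\Omega$ contain a variable $x_{T,a}$ for every block $T$ and every pattern $a$ that is the restriction to $T$ of a vector in $C$. Blocks have size $O(\log\lambda)$, so $\lambda\le|\Omega|\le\lambda^{O(1)}$. For each $x_{T,a}$ and each other block $T'$, put into $\beta$ the clause

$$\{x_{T',a'}: a'\text{ agrees with }a\text{ on }T\cap T'\}\ \to\ x_{T,a}.$$

Thus $Z\subseteq\Omega$ is a model exactly when each pattern in $Z$ has a compatible pattern in $Z$ on every other block. For $\gamma\in C$, let $w_\gamma$ contain the variable of the pattern $\gamma|_T$ for each block $T$. These sets are distinct, and we let $W=\{w_\gamma:\gamma\in C\}$. Property (a) is immediate.

Let $Z$ be a nonempty model. It contains a pattern on every block. Moreover, the set of values that its patterns give to a coordinate is the same in all blocks containing that coordinate. Let $U$ be the set of coordinates that receive both values.

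No check meets $U$ in exactly one point, because two patterns of even parity cannot differ in exactly one place. Hence $U=\emptyset$ or $|U|>\lambda/200$. In the first case the patterns of $Z$ are the restrictions of a single vector satisfying all checks, so $Z\in W$. In the second case at least $(1-1/\lambda)M$ blocks carry two or more patterns of $Z$, which gives (b). ■

We call the members of $W$ *words*, and the models in (b) *mixed*. The union of two distinct words is a model with more than $M$ elements, so it is mixed.

Put $\mu=12|\Omega|$. Fix integers $K$ and $G$ with

$$10^5\mu\le K\le2^\lambda,\qquad1\le G\le2^\lambda, \tag{2}$$

and define

$$r=\mu K,\qquad s=\Big\lfloor\frac{KG}{1200\mu}\Big\rfloor\ge 83 .$$

A *window* is a random subset $E\subseteq\Omega$ containing each variable independently with probability $K^{-1/M}$. Write $p(Z)=\Pr[Z\subseteq E]=K^{-|Z|/M}$. Since $K^{1/\lambda}\le2$,

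$$p(Z)=\frac1K\ \text{ if $Z$ is a word},\qquad p(Z)\le\frac2{K^2}\ \text{ if $Z$ is mixed}. \tag{3}$$

Choose an array of independent windows $E_{j,g}$, with rows $j\in[r]$ and columns $g\in[G]$. Each column has its own copy of $\Omega$ and its own copy $\beta_g$ of $\beta$. The target is

$$\psi=\beta_1\wedge\dots\wedge\beta_G\wedge\bigwedge_{j=1}^r(b_j\to\mathbf F), \tag{4}$$

where $b_j$ contains, in each column $g$, the variables outside $E_{j,g}$. An instance is a tuple $\mathbf Z=(Z_1,\dots,Z_G)$ of sets of false variables. It falsifies $b_j\to\mathbf F$ exactly when $Z_g\subseteq E_{j,g}$ for all $g$.

The *density* $\nu(E)$ of a window is the fraction of all words that it contains. Call the array *typical* if it has these two properties:

- **(T1)** In each column, every word lies in at least one window, and every nonempty model of $\beta$ lies in at most $2\mu$ windows.
- **(T2)** Any collection of at most $s$ windows of the array has total density at most $G/2$.

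**Lemma 3** *The array is typical with probability at least $0.98$.*

**Proof** In a given column, the number of windows containing a given word is binomial with mean $\mu$. For a mixed model the mean is no larger. By the Chernoff bound and a union bound, (T1) fails with probability at most $G2^{|\Omega|}(e^{-\mu}+e^{-\mu/3})$. This is less than $0.01$, because $G\le2^{|\Omega|}$ and $\mu=12|\Omega|$.

The expectation of $\nu(E)^2$ is the probability that $E$ contains the union of two independent random words. By (3), it is at most $1/(K|W|)+2/K^2\le3/K^2$. By Markov's inequality, with probability at least $0.99$,

$$\sum_{j,g}\nu(E_{j,g})^2\le\frac{300rG}{K^2}=\frac{300\mu G}{K}.$$

In that event, the Cauchy–Schwarz inequality bounds the total density of any $s$ windows by $\sqrt{300s\mu G/K}\le G/2$. ■

### 3.2 Teacher and Analysis

The *support* of $\mathbf Z$ is the set of columns $g$ with $Z_g\ne\emptyset$. Let $\langle Z\rangle_g$ denote the instance that has $Z$ in column $g$ and $\emptyset$ elsewhere. An instance is *plain* if its support is empty or it equals $\langle w\rangle_g$ for some word $w$. By (T1), all plain instances are negative when the array is typical.

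Our teacher consults the array only through an operation that we call a *probe*. It keeps a record of *disclosed* windows, initially empty. A probe can be made on any instance $\mathbf Z$ that satisfies all the $\beta_g$ and is not plain. Its outcome is determined as follows.

1. Suppose that in some row $j$, all windows in the support of $\mathbf Z$ are disclosed and contain the corresponding sets $Z_g$. Then the outcome is "negative."
2. Otherwise, if $\mathbf Z$ satisfies $\psi$, the outcome is "positive."
3. Otherwise the probe is a *hit*. Take the first $j$ for which $\mathbf Z$ falsifies $b_j\to\mathbf F$. The outcome is "negative," together with $j$ and all windows of row $j$ in the support of $\mathbf Z$. These windows become disclosed.

Each hit discloses at least one new window. The next lemma is the central step of the proof. It says that each disclosed window costs about $K/\mu$ probes, however cleverly the earlier disclosures are used.

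**Lemma 4** *Suppose a deterministic procedure makes at most $sK/(24\mu)$ probes, each determined by the earlier outcomes. The probability that the array is typical and at least $s$ windows become disclosed is less than $0.01$.*

**Proof** A *history* is a sequence of outcomes that the procedure obtains on some typical array. For a history $\tau$, let $D(\tau)$ be the number of disclosed windows. Let $\pi(\tau)$ be the probability that a random array has the disclosed values in the disclosed positions. The probability that $\tau$ occurs is at most $\pi(\tau)$. Give $\tau$ the weight $2^{D(\tau)}\pi(\tau)$, so that the empty history has weight 1.

Let $\mathbf Z$ be the instance probed after $\tau$. At most one extension of $\tau$ is not a hit, since $\tau$ determines whether case 1 applies. This extension has the same weight as $\tau$.

Now consider hits in row $j$. Let $\Gamma_j$ be the set of columns in the support of $\mathbf Z$ whose window in row $j$ is undisclosed. A hit is possible only if $\Gamma_j\ne\emptyset$ and each disclosed window of the row contains its set $Z_g$. The newly disclosed windows must contain their sets $Z_g$ as well. Summing over their values, the total weight of these extensions is at most the weight of $\tau$ times

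$$\prod_{g\in\Gamma_j}2p(Z_g). \tag{5}$$

Every factor is at most $2/K<1$.

Since $\mathbf Z$ is not plain, its support contains either two columns or one column with a mixed component. Fix such a set $\Gamma$ of one or two columns. By (3), $\prod_{g\in\Gamma}2p(Z_g)\le4/K^2$. The rows in which a hit is possible are of two kinds.

- If $\Gamma\subseteq\Gamma_j$, then (5) is at most $4/K^2$. There are at most $r=\mu K$ such rows.
- Otherwise, for some $g\in\Gamma$, the window $E_{j,g}$ is disclosed and contains $Z_g$. Since $\tau$ arises from a typical array, (T1) shows that there are at most $4\mu$ such rows. For each of them, (5) is at most $2/K$.

All extensions of $\tau$ together thus have at most $1+12\mu/K$ times its weight. Consequently the complete histories have total weight at most

$$(1+12\mu/K)^{sK/(24\mu)}\le e^{s/2}.$$

The complete histories with $D(\tau)\ge s$ therefore have total probability at most $2^{-s}e^{s/2}<0.01$. ■

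Let $S<2^{\lambda-1}$. Algorithm 2 answers the queries of a learner whose hypotheses are CNFs with at most $S$ clauses. Whenever it has a choice, it takes the lexicographically first option.

**Algorithm 2** TEACHER. *Give up as soon as $s$ or more windows are disclosed.*

On a membership query $\mathbf Z$: if $\mathbf Z$ is plain or falsifies some $\beta_g$, answer "negative." Otherwise probe $\mathbf Z$ and report whether it is positive.

On an equivalence query $H$, repeat the following.

1. Choose a column $g$ whose disclosed windows have total density at most $1/2$. Give up if there is none.
2. Let $W'$ be the set of words contained in no disclosed window of column $g$.
3. If $\langle w\rangle_g$ satisfies $H$ for some $w\in W'$, return it as a counterexample.
4. Choose distinct $w,w'\in W'$ such that $\langle w\rangle_g$ and $\langle w'\rangle_g$ falsify the same clause of $H$.
5. Probe $\langle w\cup w'\rangle_g$. If it is positive, return it as a counterexample.

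Line 4 can always be carried out, because $|W'|\ge|W|/2>S$.

**Lemma 5** *Assume (2) and $S<2^{\lambda-1}$. For every learner whose hypotheses are CNFs with at most $S$ clauses, there are a target of the form (4) and correct answers that force more than $K^2G/(10^6\mu^2)$ queries. For a randomized learner, this happens with probability at least $0.97$.*

**Proof** First let the learner be deterministic. Put $q=\lceil K^2G/(10^6\mu^2)\rceil$, and run the learner against TEACHER until $q$ queries have been answered or the teacher gives up.

Suppose the array is typical. Plain instances are then negative, so the answers to membership queries and the counterexamples of Line 3 are correct. The instance in Line 5 agrees with $\langle w\rangle_g$ and $\langle w'\rangle_g$ on every variable where they agree with each other. It therefore falsifies the clause from Line 4, whether or not that clause is Horn. If it is positive, it is a correct counterexample. By (T2), Line 1 succeeds while fewer than $s$ windows are disclosed.

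We now count probes. A membership query uses at most one. In Line 5, no disclosed window of column $g$ contains $w$, so the probe is either positive or a hit. Thus each query causes at most one probe that is not a hit. There are at most $s$ hits, and hence at most $q+s$ probes. From $s\ge KG/(2400\mu)$ and (2), both $q$ and $s$ are at most $sK/(48\mu)$.

The learner and the teacher together are therefore a procedure of the kind in Lemma 4. By Lemmas 3 and 4, with probability at least $0.97$ the teacher answers $q$ queries correctly without confirming any hypothesis.

For a randomized learner, apply this to each setting of its random bits and average. The teacher does not depend on those bits, so some fixed typical array has the stated property. After giving up, the teacher may continue with arbitrary correct answers. ■

**Theorem 6** *There is a constant $c$ such that the following holds for all sufficiently large $S$ and all $k,d$ with $\log^cS\le k\le d\le S$. There is a Horn formula $\varphi$, with at most $d\log^cS$ clauses and variables, for which every revision algorithm using CNF hypotheses with at most $S$ clauses needs at least*

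$$kd/\log^cS$$

*queries on some target in $\mathrm{Rev}(\varphi,k,d)$. One can choose $\varphi$ so that all edits add variables to bodies, or so that all edits delete variables from bodies.*

**Proof** Set $\lambda=\lceil\log S\rceil+2$, $K=\lfloor k/(\mu|\Omega|)\rfloor$ and $G=\lfloor d/k\rfloor$. Since $\mu$ and $|\Omega|$ are $\lambda^{O(1)}$, condition (2) holds if $c$ is large enough.

Let $\varphi$ have the form (4). For additions, make all $r$ bodies $b_j$ empty. For deletions, let each contain all variables. In either case every target (4) is obtained by editing at most $r\le k/|\Omega|$ clauses, with at most $rG|\Omega|\le d$ edits. The formula has $G|\Omega|$ variables and $r+G\lambda^{O(1)}$ clauses. Lemma 5 gives a lower bound of $K^2G/(10^6\mu^2)\ge kd/\lambda^{O(1)}$. ■

**Theorem 7** *There is a constant $c$ such that the following holds for all sufficiently large $S$ and all $m,n$ with $\log^cS\le n\le m\le S$. Every algorithm that learns Horn formulas with at most $m$ clauses over $n$ variables, using CNF hypotheses with at most $S$ clauses, needs at least*

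$$m^2n/\log^cS$$

*membership and equivalence queries in the worst case.*

**Proof** Again set $\lambda=\lceil\log S\rceil+2$. Let $L=\lambda^{O(1)}$ be the larger of $|\Omega|$ and the number of clauses of $\beta$. Take $G=\lfloor n/(2L)\rfloor$ and $K=\lfloor m/(2\mu)\rfloor$. For large enough $c$, condition (2) holds.

The target (4) has at most $n$ variables and at most $GL+r\le m$ clauses. The teacher ignores unused variables in membership queries and makes them true in the instances it constructs. Lemma 5 gives a lower bound of $m^2n/\lambda^{O(1)}$. ■

Both theorems hold for randomized learners in the sense of Lemma 5. They also hold for learning from entailment with Horn hypotheses (Frazier and Pitt, 1993), where membership queries and counterexamples are Horn clauses.

To see this, let $y$ be the assignment obtained by forward chaining from $b$ with the formulas $\beta_g$. All other target clauses are headless. Hence $\psi$ entails $b\to h$ exactly when $y$ makes $h$ true or $y$ is negative, and one membership query decides this. A positive counterexample can be replaced by a hypothesis clause that it falsifies. A plain counterexample can be replaced by the headless clause whose body is its set of true variables.

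### 3.3 An Example

A toy version shows what the code is for. Take one column, let $\beta$ be empty, and let the words be the singletons of $\Omega$. Then (3) still holds. Every instance with one false variable is typically negative, while a given instance with two false variables is negative with probability at most $\mu/K$. A membership query thus has little chance of finding two variables in a common window.

However, there are only $|\Omega|$ words, and the learner can reject each with a clause of its own. Any counterexample to that hypothesis supplies two variables in a common window for the price of one query. Lemma 2 keeps the gap between words and mixed models, but makes the words too numerous to list.

## 4. Upper Bounds for General and Acyclic Horn Formulas

We return to describing an instance by its true variables. By Lemma 1, it suffices to find a large $\varepsilon$ for which the majority function always has a short Horn formula.

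Throughout this section, $V\subseteq\mathrm{Rev}(\varphi,k,d)$ is $\varepsilon$-settled with majority function $f$. The words *positive* and *negative* refer to $f$. Let $\varphi'$ consist of the clauses of $\varphi$ that $f$ implies.

**Lemma 8** *Each member of $V$ has at most $3k$ distinct clauses outside $\varphi'$.*

**Proof** A clause of $\varphi$ outside $\varphi'$ is falsified by a positive instance, so at least a $1-\varepsilon$ fraction of $V$ omits it. Each member omits at most $k$ clauses of $\varphi$. Hence there are at most $k/(1-\varepsilon)\le2k$ such clauses. In addition, each member has at most $k$ clauses that are not in $\varphi$. ■

### 4.1 Analysis for General Formulas

We build a basis for $f$ in the manner of Guigues and Duquenne (1986). Its size is bounded by averaging the pairwise argument of Arias et al. (2006).

**Lemma 9** *If $\varepsilon=1/(10k)$, then $f$ has a Horn formula with at most $m+6kn$ clauses.*

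**Proof** Let $H_0=\varphi'$. As long as $H_{i-1}$ has a negative model, choose one, $x_i$, with the fewest true variables. If $x_i$ has no positive superset, obtain $H_i$ by adding $x_i\to\mathbf F$. Otherwise let $z_i$ be its least positive superset, and add $x_i\to v$ for each $v\in z_i\setminus x_i$. All these clauses are implied by $f$, so the process ends with a formula for $f$. We show that it takes fewer than $6k$ steps.

For $i<j$ there is a positive instance $y$ with $x_i\cap x_j\subseteq y\subseteq x_j$. If $x_i\subseteq x_j$, then $y=z_i$ exists and will do, because $x_j$ satisfies $H_i$. Otherwise take $y=x_i\cap x_j$, which satisfies $H_{i-1}$ and is smaller than $x_i$.

Any Horn clause falsified by both $x_i$ and $x_j$ is falsified by $y$. So at most an $\varepsilon$ fraction of $V$ contains such a clause.

Suppose that $x_1,\dots,x_{6k}$ exist, and pick $\psi\in V$ uniformly. Let $A$ be the number of these instances that $\psi$ rejects. Let $B$ be the number of pairs of them that falsify a common clause of $\psi$. All the $x_i$ satisfy $\varphi'$, so Lemma 8 gives $B\ge A-3k$. Taking expectations,

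$$1.8k=18k^2\varepsilon\ \ge\ \mathbb E B\ \ge\ 6k(1-\varepsilon)-3k=3k-0.6,$$

which is false for $k\ge1$. ■

**Theorem 10** *For every Horn formula $\varphi$, any target in $\mathrm{Rev}(\varphi,k,d)$ can be identified with $O(kd\log N)$ queries, using Horn hypotheses with at most $m+6kn$ clauses.*

**Proof** Run HALVE on $\mathrm{Rev}(\varphi,k,d)$ with $\varepsilon=1/(10k)$, and apply (1) and Lemmas 1 and 9. ■

### 4.2 Analysis for Acyclic Formulas

Fix a linear order on the variables, with $\mathbf F$ placed last. A Horn formula is *ordered* if in each clause all body variables precede the head. Assume that $\varphi$ and all members of $V$ are ordered. Write $x_{<v}$ for the part of $x$ that precedes $v$. Fix $0<\delta\le1$ and put

$$\varepsilon=\tfrac14(3k+1)^{-\delta}.$$

Call a family $\mathcal L$ of instances *regular* if it is closed under intersection and has the following property: whenever $y\subsetneq z$ are in $\mathcal L$ and $u$ is the first variable of $z\setminus y$, then $z-u\in\mathcal L$.

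The models of an ordered formula are regular. Indeed, a clause falsified by $z-u$ but not by $z$ has head $u$. Its body then lies in $z_{<u}=y_{<u}$, so $y$ would falsify it too. By (∗), the positive instances also form a regular family.

The next proof uses the fact, familiar from convex geometries (Edelman and Jamison, 1985), that a member of such a family is determined by its removable elements.

**Lemma 11** *A regular family $\mathcal L$ of models of $\varphi'$ has at most $8k(2n)^{1/\delta}$ inclusion-minimal negative members.*

**Proof** Let $x$ be such a member, and call $u\in x$ *removable* if $x-u\in\mathcal L$. In that case $x-u$ is positive.

For $\psi\in V$, let $b_\psi(x)$ be the body of the first clause of $\psi$ that $x$ falsifies, or $\emptyset$ if there is none. By Lemma 8, for fixed $\psi$ this takes at most $3k+1$ values as $x$ varies. If $u$ is removable, then a uniformly random $\psi$ rejects $x$ and accepts $x-u$ with probability at least $1-2\varepsilon$. When it does, $u\in b_\psi(x)$.

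Choose $\psi_1,\dots,\psi_R\in V$ independently, where

$$R=\Big\lceil\frac{\log(2n)}{\delta\log(3k+1)}\Big\rceil .$$

The set $b=\bigcup_i b_{\psi_i}(x)$ lies in $x$. With probability at least $1-n(2\varepsilon)^R\ge1/2$, it contains every removable variable of $x$. In that event, $x$ is the least member of $\mathcal L$ containing $b$. For if the least such member were $y\subsetneq x$, then the first variable of $x\setminus y$ would be removable and outside $b$.

Some fixed choice of $\psi_1,\dots,\psi_R$ therefore recovers at least half of the minimal negative members from their sets $b$. For this choice, the number of possible sets $b$ is at most $(3k+1)^R\le4k(2n)^{1/\delta}$. ■

**Lemma 12** *The function $f$ has an ordered Horn formula with at most $m+8k(n+1)(2n)^{1/\delta}$ clauses.*

**Proof** For each variable $v$, let

$$\mathcal L_v=\{y:\ v\notin y,\ \ y\text{ satisfies }\varphi',\ \ y+v\text{ is positive}\}.$$

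This family is regular, because the models of $\varphi'$ and the positive instances are. Form $H$ by adding to $\varphi'$ the clause $y_{<v}\to v$ for every $v$ and every minimal negative $y\in\mathcal L_v$.

These clauses are implied by $f$. At least a $1-2\varepsilon$ fraction of $V$ rejects $y$ and accepts $y+v$. Each such member has a clause with head $v$ and body inside $y_{<v}$. By (∗), every instance falsifying $y_{<v}\to v$ is negative.

We claim that $H$ rejects every negative $x$ that has a positive superset. We may assume that $x$ satisfies $\varphi'$. Let $z$ be its least positive superset, and let $v$ be the first variable of $z\setminus x$. Then $z-v$ is negative by the choice of $z$, and it satisfies $\varphi'$ by regularity. So $z-v$ belongs to $\mathcal L_v$ and contains a minimal negative $y\in\mathcal L_v$. Since $y_{<v}\subseteq z_{<v}\subseteq x$ and $v\notin x$, the instance $x$ falsifies $y_{<v}\to v$. This proves the claim.

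Finally, $H$ is ordered, so its models form a regular family. Add $x\to\mathbf F$ for each minimal negative model $x$ of $H$. By the claim these clauses reject no positive instance, and they reject all the remaining negative ones. The size bound follows from $n+1$ applications of Lemma 11. ■

**Theorem 13** *Let $0<\delta\le1$. Suppose that $\varphi$ and the target in $\mathrm{Rev}(\varphi,k,d)$ are both ordered with respect to a known order of the variables. Whatever their depth, the target can be identified with $O(k^\delta d\log N)$ queries, using Horn hypotheses with at most $m+8k(n+1)(2n)^{1/\delta}$ clauses.*

**Proof** Run HALVE on the ordered members of $\mathrm{Rev}(\varphi,k,d)$ with the value of $\varepsilon$ above, and apply (1) and Lemmas 1 and 12. ■

### 4.3 An Example Run of HALVE

Our query bounds depend only logarithmically on $m$. This may seem to conflict with the lower bound of Goldsmith et al. (2002) for monotone DNF, which grows with the number of terms. The difference lies in the hypotheses that are allowed. Consider

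$$\varphi=\bigwedge_{i=1}^m\Big(y_i\wedge\bigwedge_{j\ne i}x_j\to\mathbf F\Big),$$

and let $V=\{\psi_1,\dots,\psi_m\}$, where $\psi_i$ is obtained by deleting $y_i$. If hypotheses must come from $V$, an adversary can answer so that each query eliminates at most one candidate.

Now run HALVE with $m\ge1/\varepsilon$. The candidates disagree only on instances in which exactly one $x_i$ is false and $y_i$ is false too. On such an instance only $\psi_i$ dissents, so $V$ is $\varepsilon$-settled. Its majority function is

$$\varphi\wedge(x_1\wedge\dots\wedge x_m\to\mathbf F).$$

Any counterexample to this hypothesis has exactly one false $x_i$, which identifies the target. One extra clause has reduced the number of queries from about $m$ to two.

## 5. Conclusions and Open Questions

When hypotheses are clause sets of polynomial size, each edit to a Horn formula costs, in the worst case, about as many queries as there are faulty clauses. When there is no initial formula, the same effect accounts for the $m^2n$ queries of Angluin, Frazier and Pitt in the range of Theorem 7. A known acyclic order removes almost all of this overhead, at every depth.

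Several questions remain. Can the bound of Theorem 13 be reached in polynomial time? Does it hold when the target is acyclic but its order is unknown? The edited clauses in our lower bound all have the same head, so the proof does not cover definite formulas with unique heads, the second class of Goldsmith and Sloan. Is a multiplier needed there as well? Finally, our lower bounds lose a large power of a logarithm, and it would be interesting to know the exact logarithmic factors.
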